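# Time Series Clustering in Many Dimensions

Claude

*Autonomous unpublished manuscript*

## With polynomially bounded parameters, grouping the cores of unimodal clusters takes $\exp(D^{1/3+o(1)})$ series

# Abstract

Waltz (2024) clusters multivariate time series by flattening each series to a point of $[0,1]^D$ and running DBSCAN. The points follow a mixture of unimodal Lipschitz densities that are disjoint above some level, and the guarantee needs exponentially many series in $D$. We determine how far this dependence can be improved. The task is to group the high-density cores of the components, with few misgrouped pairs. Suppose that the Lipschitz constant, the number of components, and the reciprocals of the level and of the margin are polynomial in $D$. Then $\exp(O(D^{1/3}\log^{4/3}D))$ series suffice, and every method needs $\exp(\Omega(D^{1/3}))$. The lower bound uses three components and noiseless data. The upper bound concerns sample size only, and its algorithm is not efficient.

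# 1. Introduction and Motivation

A series with $s$ components, evaluated at $d$ times, is a point in dimension $D=sd$. Waltz (2024) analyses DBSCAN on $n$ such points and obtains the rate $(\log n/n)^{1/(2+D)}$. This rate says nothing unless $D$ is of smaller order than $\log n$, and that paper accordingly advises keeping $d$ small.

Its model, however, contains an assumption that its proofs never use: each mixture component has convex level sets. It is not obvious what this assumption is worth. Convex clusters are separated by hyperplanes, which suggests that polynomially many series could suffice. On the other hand, a convex set in high dimension can have so many facets that a sample cannot tell it from a region of low density.

We show that the answer lies strictly between polynomial and exponential. There are three contributions, all in the model of Section 4.

1. When the parameters are polynomial in $D$, we group the cluster cores correctly, apart from a polynomially small fraction of pairs, from $\exp(O(D^{1/3}\log^{4/3}D))$ series.
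2. We prove that with $\exp(cD^{1/3})$ series every method misgroups a fifth of all pairs, in expectation, for some three-component mixture with Lipschitz constant $O(D)$.
3. For the upper bound, we construct one family of test densities such that every convex subset of the cube of volume at least $D^{-O(1)}$ carries almost all of some member. The heights of the members, and the logarithm of their number, are at most $\exp(D^{1/3+o(1)})$.

Section 2 reviews earlier work. Sections 3 and 4 give the tools and the model, and Section 5 states the results. Section 6 returns to the choice of $d$, and Section 7 lists what remains open. The proofs are collected at the end.

# 2. Review of relevant literature

## 2.1 Density clustering

Hartigan (1981) studied consistency for the connected components of density level sets. For DBSCAN (Ester *et al.*, 1996), rates are due to Sriperumbudur and Steinwart (2012) and Wang *et al.* (2019). The latter paper, and Chaudhuri *et al.* (2014), also give lower bounds. These results impose no convexity, and their sample sizes are exponential in the dimension.

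Polonik (1995) exploits the shape of level sets in fixed dimension. Ben-David *et al.* (2009) study the estimation of a hyperplane of low average density. Boedihardjo and Xie (2026) ask when two log-concave components can be separated. We know of no earlier subexponential upper bound, and no superpolynomial lower bound, for the class considered here.

## 2.2 Convex sets in high dimension

Learning a convex set under the Gaussian measure takes $\exp(D^{1/2+o(1)})$ samples (Klivans *et al.*, 2008). Lower bounds with exponent $1/2$ also hold for uniform samples from a convex body (Goyal & Rademacher, 2009) and on the ternary cube (Black *et al.*, 2023). Our exponent is smaller, and our method does not learn the clusters as sets.

Several ingredients are borrowed. The lower bound uses a smoothed form of the random polytope of Nazarov (2003). Eldan (2009) removed random caps to obtain a sampling lower bound for volume estimation, and Black *et al.* (2023) discuss how strongly such constructions depend on the radius.

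The upper bound uses low-degree approximation as in Klivans *et al.* (2008), gridding as in Harms and Yoshida (2022), and greedy refinement in the manner of Frieze and Kannan (1999). It also needs the entropy of a posterior mean. Atalik *et al.* (2021) compute this through a Jacobian and bound it by a maximum entropy argument. We start from the same Jacobian, but need a finer estimate, for a channel taken from the hyperbolic secant family of Morris (1982).

# 3. Preliminaries

## 3.1 Notation

We write $\mu$ for Lebesgue measure, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm and $\bar\Phi$ for the standard normal tail. The letters $c,c',c_0,c_1$ denote positive absolute constants, and $\lesssim$ hides such a constant. Throughout, $D$ exceeds a sufficiently large absolute constant. For a parameter $b\ge\log D$, put
$$\varepsilon=e^{-b},\qquad \kappa=D^{1/3}b^{4/3}+b^5 .$$
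Thus $D\le 1/\varepsilon$, and $\varepsilon$ is as small as we need.

## 3.2 Facts about convexity

We use four standard facts.

**(F1)** Under a log-concave probability measure, a polynomial $P$ of degree $j\in\{1,2\}$ satisfies $\|P\|_t\lesssim t^j\|P\|_2$ for all $t\ge2$ (Carbery & Wright, 2001).

**(F2)** A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$ (Lovász & Vempala, 2007).

**(F3)** If a convex body $K$ is partitioned into measurable sets $S_1,S_2,S_3$, then $\mu(S_3)\ge \operatorname{dist}(S_1,S_2)\min\{\mu(S_1),\mu(S_2)\}/\operatorname{diam}K$ (Lovász & Simonovits, 1990).

**(F4)** A convex body $K\subset[0,1]^D$ contains a ball of radius $\mu(K)/(2D)$. Indeed, volume is at most inradius times surface area, and the surface area is at most $2D$.

## 3.3 Intuition

Remove about $e^k$ random caps from the cube, each of volume about $e^{-k}$. A sample of size $e^{ck}$ does not resolve the caps, so a high density on the remaining convex set looks like a low density everywhere. A cluster can then be mistaken for a gap.

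There is a second way to find the true height. Points that are closer to the centre than usual, by a relative amount of order $1/k$, tend to miss all the caps. Such points have probability about $e^{-D/k^2}$. The two costs balance at $k=D^{1/3}$.

The upper bound must find such inner points for every convex set $K$. We observe a random point of $K$ through noise and take its posterior mean. By convexity the mean lies in $K$, and because of the noise it depends on $K$ only through coarse information.

# 4. Setup

We use the model of Waltz (2024). The flattened series $x_1,\dots,x_n$ are independent with density $p=\sum_{i=1}^C\pi_ip_i$, where the $\pi_i$ are mixture weights and

1. each $p_i$ is an $l$-Lipschitz probability density on $\mathbb R^D$ that vanishes outside $[0,1]^D$;
2. each set $\{p_i\ge a\}$, $a>0$, is convex;
3. for some $\lambda_*>0$, the sets $U_i=\{p_i\ge\lambda_*\}$ are pairwise disjoint.

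The first condition gives $p_i(x)\le l\operatorname{dist}(x,\partial[0,1]^D)$ on the cube. Hence $p\le l/2$, and integration gives $l\ge2(D+1)$. So $l$ must grow at least linearly with $D$.

Given a margin $\eta\in(0,1]$, define the *cores*
$$A_i=\{\pi_ip_i\ge(1+\eta)\lambda_*\}\subset U_i .$$
Write $L(\lambda)=\{p\ge\lambda\}$. Since $L(\lambda_*)\subset\bigcup_iU_i$, the cores are convex subsets of $L((1+\eta)\lambda_*)$ that lie in different components of $L(\lambda_*)$. They are therefore sets that a Hartigan consistent method has to separate. They also cover $L((2+\eta)\lambda_*)$, because at each point at most one $p_i$ reaches $\lambda_*$.

**Definition 4.0.1.** *Let $\Pi$ be a partition of $\{1,\dots,n\}$. A pair is* misgrouped *if its points lie in the same core but in different blocks, or in different cores but in the same block. $\operatorname{Loss}(\Pi)$ is the number of misgrouped pairs divided by $\binom n2$.*

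A small loss is an approximate form of Hartigan's requirement, which tolerates no errors. We let $\mathcal P_b$ be the class of models with
$$C,\ l,\ 1/\lambda_*,\ 1/\eta\ \le\ e^b .$$
The *polynomial regime* is $b=a\log D$ with $a$ fixed. This is a real restriction, since it excludes densities of superpolynomial height.

# 5. Results

## 5.1 Test densities for convex sets

DBSCAN measures the height of $p$ by averaging over balls. We replace the balls by the following family.

**Theorem 5.1.1.** *For every $b\ge\log D$ there is a finite family $\mathcal G_b$ of positive probability densities on $\mathbb R^D$ with these properties.*

1. *$\log|\mathcal G_b|\le e^{c\kappa}$.*
2. *Each $g\in\mathcal G_b$ is at most $e^{c\kappa}$, and $\log g$ is $e^{cb}$-Lipschitz.*
3. *For every convex $K\subset[0,1]^D$ with $\mu(K)\ge e^{-b}$, some $g\in\mathcal G_b$ satisfies $\int_Kg\ge1-e^{-b}$.*

The construction needs a noise channel that is adapted to the faces of the cube. Fix an integer $N\ge8$. Let $X$ be uniform on $(-\pi/2,\pi/2)$. Given $X=x$, let $Y$ have density
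$$\cos^N(x)\,e^{xy}h(y),\qquad h(y)=\frac{2^{N-2}}{\pi\Gamma(N)}\Big|\Gamma\Big(\frac{N+iy}2\Big)\Big|^2 .$$
Define
$$Z(y)=\int_{-\pi/2}^{\pi/2}\cos^N(x)e^{xy}dx,\qquad M=(\log Z)',\qquad v=M',\qquad w(y)=\frac{N^2+y^2}N .$$

**Lemma 5.1.1.**

1. *$Y$ has the Cauchy density $1/(\pi w)$. Given $Y=y$, the variable $X$ has the log-concave density $\cos^N(x)e^{xy}/Z(y)$, with mean $M(y)$ and variance $v(y)$.*
2. *$|wv-1|\le4/N$ everywhere, and $\mathbb E[w(Y)v(Y)]=1$.*
3. *$\mathbb E\big[w(Y)\big((x-M(Y))^2-v(Y)\big)\,\big|\,X=x\big]=0$ for every $x$.*
4. *$\operatorname{Var}\mathbb E[f(X)\mid Y]\le\big(1-\frac1{16N}\big)\operatorname{Var}f(X)$ for bounded $f$.*

Now apply the channel independently to each coordinate of $\Omega=(-\pi/2,\pi/2)^D$. Let $\mu_0$ be the uniform probability measure on $\Omega$. For a convex body $K\subset\bar\Omega$, write $\mathbb P_K,\mathbb E_K$ for the law of $(X,Y)$ when $X$ is uniform on $K$. Put
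$$M_K(y)=\mathbb E_K[X\mid Y=y]\in K .$$

**Lemma 5.1.2.** *Suppose $\mu_0(K)\ge e^{-b}/4$. Under $\mathbb P_K$, the vector $M_K(Y)$ has a density $q_K$ with respect to $\mu_0$, and*
$$\int q_K\log q_K\,d\mu_0\lesssim \frac D{N^2}+b^5 .$$

Lemma 5.1.2 controls the height of a test density. Part 4 of Lemma 5.1.1 shows that $M_K$ is essentially determined by $\exp(O(Nb^2))$ numbers. Balancing $D/N^2$ against $Nb^2$ gives $\kappa$. It is important here that the first term is $D/N^2$ and not $D/N$.

## 5.2 Clustering with subexponentially many series

Put $r=\varepsilon^4$. A *wall* is a maximum of at most $1/\varepsilon$ affine functions $\langle a,x\rangle-t$ with $|a|=1$ and $|t|\le\sqrt D$. Walls are convex and 1-Lipschitz. By discretising the coefficients, fix a set $\mathcal W$ of walls with $\log|\mathcal W|\le\varepsilon^{-4}$ that approximates every wall to within $r$ on $[0,1]^D$.

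**Definition 5.2.1.** *(Algorithm) The input consists of estimates $\hat x_1,\dots,\hat x_n$ of the flattened series.*

1. *For each $\varphi\in\mathcal W$, compute the height*
$$\hat h(\varphi)=\max_{g\in\mathcal G_{14b}}\frac1n\sum_{j=1}^n g(\hat x_j)\,\mathbf 1\{|\varphi(\hat x_j)|\le2r\}.$$
2. *Start from the partition with one block. Call $\varphi$* eligible *if splitting every block according to whether $\varphi(\hat x_j)\le0$ would newly separate at least $\varepsilon^3\binom n2$ pairs. While an eligible wall exists, split by one of least height.*
3. *Let $\Pi(\lambda)$ be the partition produced by those selected walls whose height is at most $\lambda$.*

The partitions are nested, as in a cluster tree. Building them requires only $D$ and $b$.

**Theorem 5.2.1.** *Let $b\ge\log D$ and let the model belong to $\mathcal P_b$. Suppose that $n\ge e^{c'\kappa}$. With probability at least $1-1/n$, the following holds for all inputs with $\max_j|\hat x_j-x_j|\le e^{-c'b}$:*
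$$\operatorname{Loss}(\Pi(\lambda))\le e^{-b}\quad\text{for every }\lambda\in\big[(1+\eta/4)\lambda_*,\ (1+3\eta/4)\lambda_*\big].$$

## 5.3 A lower bound for every method

**Theorem 5.3.1.** *Let $2\le n\le\exp(c_0D^{1/3})$ and $\eta\in(0,1]$. Consider any method, possibly randomised, that observes $x_1,\dots,x_n$ exactly and returns a partition $\Pi$. There is a model with $C=3$, $l\le c_1D$ and $\lambda_*=1000$ for which $\mathbb E\operatorname{Loss}(\Pi)\ge1/5$. In this model all three cores are non-empty, and $L(\lambda_*)$ has exactly three components.*

The Lipschitz constant here has the smallest order that the model allows. The bound also holds if the whole curves are observed. To see this, take each curve to be the linear interpolant of its flattened values, constant before the first evaluation time. The curve then carries no further information.

Let $n^*(D)$ be the least $n_0\ge2$ such that, for every $n\ge n_0$, some method has expected loss at most $1/10$ throughout $\mathcal P_b$. The method sees $x_1,\dots,x_n$ and may use $\lambda_*$ and $\eta$. The two theorems give the main conclusion.

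**Corollary 5.3.1.** *Let $b=a\log D$ with $a\ge2$ fixed. For large $D$,*
$$c_0D^{1/3}\ \le\ \log n^*(D)\ \le\ c_aD^{1/3}\log^{4/3}D,$$
*where $c_a$ depends only on $a$.*

## 5.4 Noise and estimation

Theorem 5.2.1 allows arbitrary small errors in the input, so it can be combined with pre-smoothing.

**Remark 5.4.1.** *Suppose that each component of each curve is $e^b$-Lipschitz on $[0,1]$ and is observed at the times $1/m,\dots,1$. Suppose that the errors are independent of the curves and of each other, centred, and bounded by $e^b$. If $m\ge e^{cb}\log n$, then local averages satisfy the input condition of Theorem 5.2.1 with probability at least $1-1/n$.*

In the polynomial regime, and at the sample size of Corollary 5.3.1, polynomially many observations per curve are therefore enough.

# 6. Practical considerations for the choice of $d$

In the polynomial regime, Corollary 5.3.1 says that $n$ series support a dimension of
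$$sd=(\log n)^{3+o(1)},$$
and no more. The DBSCAN procedure of Waltz (2024) uses a radius of at most constant order, and it stops at dimension $O(\log n)$. This is a limit of the procedure itself, as the next remark shows.

**Remark 6.0.1.** *Let the model belong to $\mathcal P_b$ with $b\le D/4$, and let $n\le e^{D/3}$. With probability at least $1-e^{-D/12}$, no two of the $x_j$ are within distance $\sqrt D/12$. On this event, DBSCAN applied to the $x_j$ with any smaller linking radius joins no two points.*

# 7. Conclusion and Discussion

Unimodality, together with disjointness above a level, changes the dependence on dimension. For polynomially bounded parameters, the cores can be grouped from $\exp(D^{1/3+o(1)})$ series, and the exponent cannot be lowered. Three questions remain.

1. The bounds on $\log n^*(D)$ differ by a factor $\log^{4/3}D$. We have not optimised the dependence on $b$, and our upper bound is subexponential only for $b=o(D^{1/5})$.
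2. The algorithm searches a very large family. We do not know whether time polynomial in the sample size is possible.
3. The lower bound uses three components. Two components may be easier.

# Proofs

**Lemma 5.1.1.** We use two classical integrals (NIST, §§5.12–5.13):
$$\int_{\mathbb R} e^{xy}h(y)\,dy=\cos^{-N}x,\qquad Z(y)=\frac{\pi\Gamma(N+1)}{2^N|\Gamma(1+\frac{N+iy}2)|^2}.$$
The first shows that the channel is normalised. The second gives $hZ=1/w$, and part 1 follows.

*Part 2.* The product formula for $\Gamma$ gives $Z(y)=Z(0)\prod_{j\ge1}\big(1+y^2/(N+2j)^2\big)$. Hence
$$v(y)=\sum_{j\ge1}2\operatorname{Re}(N+2j+iy)^{-2}.$$
This is a Riemann sum with step 2 for $\int_N^\infty\operatorname{Re}(a+iy)^{-2}da=1/w(y)$. Its error is at most
$$4\int_N^\infty(a^2+y^2)^{-3/2}da\le\frac4{N^2+y^2}=\frac4{Nw(y)}.$$
Also $\mathbb E[wv]=\pi^{-1}\int v=(M(\infty)-M(-\infty))/\pi=1$.

*Part 3.* Since $hw=1/Z$, the expectation equals
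$$\cos^N(x)\int_{\mathbb R}\partial_y^2\big(e^{xy}/Z(y)\big)\,dy .$$
For $|x|<\pi/2$, the function $e^{xy}/Z(y)$ decays exponentially as $|y|\to\infty$. So do its first two derivatives, because $M$ and $v$ are bounded. The integral is therefore zero.

*Part 4.* Put $g(y)=\mathbb E[f(X)\mid Y=y]$. Then $g'(y)=\operatorname{Cov}(f(X),X\mid Y=y)$, so $g'^2\le v\operatorname{Var}(f(X)\mid Y=y)$.

The angle $\theta=\arctan(Y/N)$ is uniform on $(-\pi/2,\pi/2)$, with $dy/d\theta=w$ and $\cos^2\theta=N/w$. Hardy's inequality on each half of the interval gives
$$\operatorname{Var}g(Y)\le4\,\mathbb E\Big[\Big(\frac\pi2-|\theta|\Big)^2\Big(\frac{dg}{d\theta}\Big)^2\Big]\le\pi^2\,\mathbb E\Big[\cos^2\theta\Big(\frac{dg}{d\theta}\Big)^2\Big]=\pi^2N\,\mathbb E[wg'^2].$$
As $wv\le3/2$, this is at most $15N(\operatorname{Var}f(X)-\operatorname{Var}g(Y))$. Rearranging proves the claim. ∎

**Lemma 5.1.2.** Let $P_0$ be the product Cauchy law of $Y$ when $X\sim\mu_0$. Let $P^y$ be the corresponding product posterior of $X$, and put $F(y)=P^y(K)$. Under $\mathbb P_K$, the vector $Y$ has density $F/\mu_0(K)$ with respect to $P_0$, and the posterior is $P^y(\cdot\mid K)$.

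It follows that $\mathbb P_K(F(Y)\le e^{-t}\mu_0(K))\le e^{-t}$ for $t\ge0$. So $\beta=2+\log(1/F(Y))$ satisfies
$$\mathbb E_K\beta^5\lesssim b^5. \tag{1}$$

*Step 1: the density.* Put $\xi_i=\sqrt{w(y_i)}\,(X_i-M(y_i))$, and let $H=H(y)$ be the covariance matrix of $\xi$ under $P^y(\cdot\mid K)$. We have
$$M_K(y)=\nabla\log\int_Ke^{\langle x,y\rangle}\prod_i\cos^N(x_i)\,dx .$$
Its Jacobian is the posterior covariance of $X$, which is positive definite. So $M_K$ is a diffeomorphism onto its image. A change of variables and Lemma 5.1.1(1) give
$$q_K(M_K(y))=\frac{F(y)}{\mu_0(K)\det H(y)}.$$
Let $\lambda_1,\dots,\lambda_D$ be the eigenvalues of $H$, and put $\Psi(\lambda)=\lambda-1-\log\lambda$. Since $F\le1$,
$$\log q_K(M_K(y))\le b+\log4+(D-\operatorname{tr}H)+\sum_j\Psi(\lambda_j). \tag{2}$$

*Step 2: the eigenvalues.* Fix $y$. Under $P^y$, the $\xi_i$ are independent, centred and log-concave. Their variances $s_i=w(y_i)v(y_i)$ lie within $4/N\le1/2$ of 1. Put $S=\operatorname{diag}(s_i)$, and let $\Delta$ be the mean of $\xi$ under $P^y(\cdot\mid K)$.

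Let $P$ be a polynomial of degree $j\in\{1,2\}$. Hölder's inequality and (F1) bound its conditional mean given $K$, in absolute value, by
$$F^{-1/\beta}\|P\|_\beta\lesssim\beta^j\|P\|_2 ,$$
where the norms are taken under $P^y$. Linear $P$ give $|\Delta|\lesssim\beta$.

Next take $P=\xi^TB\xi-\operatorname{tr}(BS)$, with $B$ symmetric and $\|B\|_{HS}=1$. Independence and bounded fourth moments give $\|P\|_2\lesssim1$. Hence $\|H+\Delta\Delta^T-S\|_{HS}\lesssim\beta^2$, and so
$$\|H-S\|_{HS}\lesssim\beta^2 .$$

For a unit vector $u$, the variable $\langle u,\xi\rangle$ has density at most $\sqrt2$ under $P^y$, by (F2). After conditioning on $K$, its density is at most $\sqrt2/F$, so its variance is at least $F^2/24$. Thus every $\lambda_j\ge F^2/24$.

Since $S\succeq I/2$, at most $16\|H-S\|_{HS}^2\lesssim\beta^4$ eigenvalues are below $1/4$. Each of them has $\Psi(\lambda_j)\le\log(1/\lambda_j)\lesssim\beta$. The others have $\Psi(\lambda_j)\lesssim(\lambda_j-1)^2$. Therefore
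$$\sum_j\Psi(\lambda_j)\lesssim\beta^5+\|H-I\|_{HS}^2\lesssim\beta^5+D/N^2 . \tag{3}$$

*Step 3: the trace.* Lemma 5.1.1(3) holds for every value of $X$, so $\mathbb E_K\xi_i^2=\mathbb E_Ks_i$. Consequently
$$\mathbb E_K(D-\operatorname{tr}H)=\mathbb E_K\sum_i(1-s_i)+\mathbb E_K|\Delta|^2 .$$
Under $P_0$, the $1-s_i$ are independent, centred and bounded by $4/N$. Hoeffding's lemma gives $\int\exp(\sum_i(1-s_i))\,dP_0\le e^{8D/N^2}$. The law of $Y$ under $\mathbb P_K$ is at most $4e^bP_0$, so Jensen's inequality gives
$$\mathbb E_K\sum_i(1-s_i)\le b+\log 4+8D/N^2 .$$
Now take expectations in (2), using $|\Delta|\lesssim\beta$, (1) and (3). ∎

**Theorem 5.1.1.** We work in $\Omega$ and rescale at the end. Take $N=\max\{8,\lceil(D/b^2)^{1/3}\rceil\}$, so that $D/N^2+Nb^2+b^5\lesssim\kappa$. Let $\mathcal K$ be the set of convex bodies $K\subset\bar\Omega$ with $\mu_0(K)\ge\varepsilon/4$. By (F4), each of them contains a ball $B(x_K,\varepsilon^3)$.

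*Step 1: few classes.* Let $Tf(y)=\int f\,dP^y$. This is a contraction from $L^2(\mu_0)$ to $L^2(P_0)$. Put $f_{K,0}=\mathbf 1_K$ and $f_{K,i}(x)=x_i\mathbf 1_K(x)$ for $1\le i\le D$. We claim that $\mathcal K$ splits into $\exp(e^{O(\kappa)})$ classes such that, within each class,
$$\|Tf_{K,i}-Tf_{K',i}\|_2\le\varepsilon^{10}\qquad(0\le i\le D). \tag{4}$$

Divide each coordinate interval into $n_1=\lceil\varepsilon^{-30}\rceil$ equal parts. The resulting cells have diameter at most $\varepsilon^{29}$. Those that meet $\partial K$ lie between the dilates of $K$ about $x_K$ with ratios $1\pm\varepsilon^{26}$, so their total measure is at most $4\varepsilon^{25}$. Averaging $f=f_{K,i}$ over cells therefore gives a function $\tilde f$ with $\|f-\tilde f\|_2\le\varepsilon^{11}$ and $\|\tilde f\|_2\le2$.

Choose an orthonormal basis of the one-dimensional step functions that contains the constant 1, and expand $\tilde f$ in the product basis. Let $f^{\rm low}$ collect the terms with at most $J=\lceil400Nb\rceil$ non-constant factors.

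Group the terms by the set $I$ of coordinates with a non-constant factor. Since $T$ is a tensor power and preserves means, the images of different groups are orthogonal. By Lemma 5.1.1(4), the norm of group $I$ is multiplied by at most $(1-\frac1{16N})^{|I|/2}$. Hence
$$\|T(\tilde f-f^{\rm low})\|_2\le2e^{-J/(32N)}\le\varepsilon^{11}.$$

The functions $f^{\rm low}$ lie in a ball of radius 2 in a fixed space of dimension at most $(1+Dn_1)^J=e^{O(Nb^2)}$. Take an $\varepsilon^{11}$-net of this ball, and classify $K$ by the net points nearest to its $D+1$ functions $f^{\rm low}_{K,i}$. Within a class, the left side of (4) is at most $6\varepsilon^{11}$. This proves the claim.

*Step 2: the family.* Choose one body $K'$ from each class. The negative part of $\log q_{K'}(M_{K'}(Y))$ has expectation at most $1/e$. By Lemma 5.1.2 and Markov's inequality, the event $q_{K'}(M_{K'}(Y))\le e^{O(\kappa)}$ has $\mathbb P_{K'}$-probability at least $1/2$.

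Condition $M_{K'}(Y)$ on this event, and add independent Laplace noise of scale $\varepsilon^7$ to each coordinate. Let $g_{K'}$ be the resulting density. Convolution does not increase the supremum, and it makes $\log g_{K'}$ Lipschitz with constant $\sqrt D\varepsilon^{-7}$. After rescaling to the unit cube, these densities have properties 1 and 2.

*Step 3: property 3.* Let $K$ be convex with $\mu_0(K)\ge\varepsilon$. We may assume that it is closed. Let $K_0$ be its dilate about $x_K$ with ratio $1-1/D$. Then $K_0\in\mathcal K$ and $K_0+B(0,\varepsilon^4)\subset K$.

Let $K'$ represent the class of $K_0$. Write $F_0=T\mathbf 1_{K_0}$ and $F'=T\mathbf 1_{K'}$. Coordinate by coordinate,
$$F'(M_{K'}-M_{K_0})_i=(Tf_{K',i}-Tf_{K_0,i})+(F_0-F')(M_{K_0})_i .$$
Integrating against $P_0$ and using (4), we get
$$\mathbb E_{K'}|M_{K'}(Y)-M_{K_0}(Y)|\le\frac4\varepsilon\cdot D\Big(1+\frac\pi2\Big)\varepsilon^{10}\le11\varepsilon^8 .$$
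Even after the conditioning in Step 2, this distance exceeds $\varepsilon^4/2$ with probability at most $44\varepsilon^4$. The Laplace noise has expected norm at most $\varepsilon^6$, so its norm exceeds $\varepsilon^4/2$ with probability at most $2\varepsilon^2$. Since $M_{K_0}(Y)\in K_0$ always, $\int_Kg_{K'}\ge1-\varepsilon$. ∎

**Theorem 5.2.1.** Apply Hoeffding's inequality to the empirical means, over the exact points $x_j$, of the functions
$$g\mathbf 1\{|\varphi|\le r\},\quad g\mathbf 1\{|\varphi|\le3r\},\quad \mathbf 1_{A_i\cap\{\varphi\le r\}},\quad \mathbf 1_{A_i\cap\{\varphi\ge-r\}},$$
where $g\in\mathcal G_{14b}$, $\varphi\in\mathcal W$ and $i\le C$. There are $\exp(e^{O(\kappa)})$ such functions, each bounded by $e^{O(\kappa)}$. For large $c'$, with probability at least $1-1/n$, all the empirical means are within $\varepsilon^7$ of their expectations. We work on this event.

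For large $c'$, we also have $|\hat x_j-x_j|\le r$ and $|\log g(\hat x_j)-\log g(x_j)|\le\varepsilon^3$. Therefore
$$e^{-\varepsilon^3}\Big(\max_g\int_{|\varphi|\le r}gp-\varepsilon^7\Big)\ \le\ \hat h(\varphi)\ \le\ e^{\varepsilon^3}\Big(\sup_{|\varphi|\le3r}p+\varepsilon^7\Big). \tag{5}$$
We will use $lr\le\varepsilon^3$, $\eta\ge\varepsilon$ and $\eta\lambda_*\ge\varepsilon^2$. Fix $\lambda$ in the stated interval.

*Step 1: different cores are separated.* We may assume that at least two cores are non-empty. For distinct non-empty $U_i,U_j$, choose an affine function $\ell_{ij}$ with unit gradient that is non-positive on $U_i$ and non-negative on $U_j$. Then $\varphi_i=\max_{j\ne i}\ell_{ij}$ is a wall. Let $\tilde\varphi_i\in\mathcal W$ approximate it to within $r$.

If $p_j(x)\ge\lambda_*+5lr$, then $B(x,5r)\subset U_j$. This forces $\varphi_i(x)\le-5r$ if $j=i$, and $\varphi_i(x)\ge5r$ otherwise. There are two consequences.

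First, $p\le\lambda_*+5lr$ on $\{|\tilde\varphi_i|\le3r\}$, so (5) gives $\hat h(\tilde\varphi_i)\le(1+\eta/4)\lambda_*\le\lambda$. Second, the sign of $\tilde\varphi_i(\hat x)$ separates the sample points in $A_i$ from those in all other cores.

A wall that has ceased to be eligible never becomes eligible again, so the selected heights are non-decreasing. Hence no wall of height at most $\lambda$ is eligible for $\Pi(\lambda)$. Applying this to each $\tilde\varphi_i$, the fraction of pairs in different cores and in the same block is at most $C\varepsilon^3\le\varepsilon^2$.

*Step 2: a low wall does not cut a core.* Let $\varphi\in\mathcal W$ and let $A$ be a core. Suppose that both $A\cap\{\varphi\le r\}$ and $A\cap\{\varphi\ge-r\}$ have volume greater than $\varepsilon^8$. Put $W=A\cap\{|\varphi|\le r\}$.

Either $\mu(W)\ge\varepsilon^8/2$, or the sets $A\cap\{\varphi<-r\}$ and $A\cap\{\varphi>r\}$ both have volume at least $\varepsilon^8/2$. These two sets are at distance at least $2r$, so in the second case (F3) gives $\mu(W)\ge r\varepsilon^8/\sqrt D$. In both cases $\mu(W)\ge\varepsilon^{13}$.

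Write $\varphi=\max_j\ell_j$. Then $W$ is the union of at most $1/\varepsilon$ convex sets $A\cap\{\varphi\le r,\ \ell_j\ge-r\}$. One of them has volume at least $\varepsilon^{14}$, and $p\ge(1+\eta)\lambda_*$ on it. Theorem 5.1.1 and (5) give
$$\hat h(\varphi)\ge e^{-\varepsilon^3}\big((1-\varepsilon^{14})(1+\eta)\lambda_*-\varepsilon^7\big)>(1+3\eta/4)\lambda_*\ge\lambda .$$

*Step 3: counting.* By Step 2, for each wall $\varphi$ used in $\Pi(\lambda)$ and each core $A$, one of the sets $A\cap\{\varphi\le r\}$ and $A\cap\{\varphi\ge-r\}$ has volume at most $\varepsilon^8$. Since $p\le1/\varepsilon$, that set contains at most $2\varepsilon^7n$ sample points. Every pair in $A$ that $\varphi$ separates includes one of these points, so such pairs form a fraction at most $4\varepsilon^7$.

At most $\varepsilon^{-3}$ walls are selected, and there are at most $1/\varepsilon$ cores. The total loss is at most $\varepsilon^2+4\varepsilon^3\le\varepsilon$. ∎

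**Theorem 5.3.1.** Translate the cube to $[-\frac12,\frac12]^D$ and write $x=(u_1,u_2,z)$. Put
$$k=D^{1/3},\qquad\sigma^2=\frac{D-2}{12},\qquad t=\sigma\sqrt k,\qquad\Lambda=\frac{12}{\bar\Phi(\sqrt k)}\lesssim\sqrt k\,e^{k/2}.$$
All limits are as $D\to\infty$.

*Step 1: a random log-concave function.* Take a Poisson process of vectors $a\in\mathbb R^{D-2}$ whose intensity is $\Lambda$ times the standard Gaussian measure. Define
$$V_a(z)=(\langle a,z\rangle-t)_+^k,\qquad G(z)=\exp\Big(-\sum_aV_a(z)\Big).$$
The function $G$ is log-concave. The function $(\sum_aV_a)^{1/k}$ has Lipschitz constant at most $(\sum_a|a|^k)^{1/k}$, and $y\mapsto e^{-y^k}$ is $k$-Lipschitz on $[0,\infty)$. By Jensen's inequality, the expected Lipschitz constant of $G$ is at most
$$k\big(\Lambda(2D)^{k/2}\big)^{1/k}\lesssim k\sqrt D=o(D).$$
So $G$ is $D$-Lipschitz with probability $1-o(1)$, and its mean $\bar G=\mathbb EG$ is $D$-Lipschitz.

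Let $E$ be a standard exponential variable. The Laplace functional of the process gives $\bar G=e^{-R}$, where
$$R(z)=\Lambda\,\mathbb E\,\bar\Phi\big((t+E^{1/k})/|z|\big).$$
The map $\rho\mapsto\bar\Phi(y/\rho)$ is increasing, and it is convex where $y/\rho\ge\sqrt2$. On the cube, $|z|\le\sqrt3\sigma$ and so $t/|z|\ge\sqrt{k/3}$. Hence $\bar G$ is log-concave on the cube and decreasing in $|z|$.

*Step 2: typical points.* Write $|z|/\sigma=1+\tau/k$. Uniformly for $|\tau|\le1$, Mills' ratio gives $\Lambda\bar\Phi(t/|z|)=12e^\tau+o(1)$. Replacing $t$ by $t+2$ changes this by $o(1)$, and $E^{1/k}\le2$ with probability $1-o(1)$. So $R(z)=12e^\tau+o(1)$ as well.

Call $z$ *typical* if $|\tau|\le1/20$. Since $\mathbb P(G(z)=1)=\exp(-\Lambda\bar\Phi(t/|z|))$, typical points satisfy
$$11\le R(z)\le13,\qquad \mathbb E\big[G(z)\mathbf 1\{G(z)<1\}\big]=o(1). \tag{6}$$
By Hoeffding's inequality, a uniform $z$ is typical with probability at least $1-2e^{-cD/k^2}=1-2e^{-ck}$. Moreover $\tau\to0$ in probability, so $\bar G(z)\to e^{-12}$ in probability.

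Call a pair $z,z'$ *good* if both points are typical and $|\langle z,z'\rangle|\le\sigma^2/5$. For independent uniform points, the last condition fails with probability at most $2e^{-cD}$. A good pair has $|z+z'|^2\le2.5\sigma^2$. The expected number of vectors $a$ with $V_a(z)>0$ and $V_a(z')>0$ is then at most
$$\Lambda\bar\Phi(2t/|z+z'|)\le\Lambda e^{-0.8k}\le e^{-k/4}. \tag{7}$$
By the Laplace functional, $\operatorname{Cov}(G(z),G(z'))\le2e^{-k/4}$ for good pairs.

*Step 3: the mixtures.* Define
$$\omega(x)=\min\{1,200D(\tfrac12-\|x\|_\infty)_+\},\qquad\psi(x)=\tfrac12(1-400|x|)_+,$$
$$\chi_\pm(u)=\min\{1,(\pm200u-1)_+\},\qquad\chi_0=1-\chi_+-\chi_- .$$
The functions $\omega,\chi_\pm,\chi_0$ are log-concave, and $\omega=1$ on a set of volume at least $0.99$. For $\theta\in\{1,2\}$, put
$$f_\pm=\omega\,\chi_\pm(u_\theta)\,G(z),\qquad f_0=\omega\,\chi_0(u_\theta)\min\{\bar G(z),e^{-11}\}+\psi,\qquad f=f_-+f_0+f_+\le1 .$$
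Let $Z_\pm,Z_0,Z$ be their integrals. Set $p_i=f_i/Z_i$ and $\pi_i=Z_i/Z$, so that $p=f/Z$.

The functions $f_\pm$ are log-concave. So is the first term of $f_0$, and that term equals its maximum $e^{-11}$ throughout the support of $\psi$. Thus all three components have convex level sets.

Since $\int\chi_0=3/200$, (6) gives $Z_0\ge0.014e^{-13}$. It also gives $\mathbb EZ_\pm\ge0.4e^{-13}$ and $\mathbb EZ\le e^{-11}+o(1)$. The covariance bound shows that $\operatorname{Var}Z_\pm=o(1)$. Hence the event
$$\mathcal E=\{G\text{ is }D\text{-Lipschitz},\ Z_\pm\ge e^{-14},\ Z\le e^{-10}\}$$
has probability $1-o(1)$. On $\mathcal E$, each $p_i$ is $c_1D$-Lipschitz.

Outside the support of $\psi$, we have $p_0\le e^2/0.014<1000$. With $\lambda_*=1000$, it follows that $U_0\subset B(0,1/400)$ and $U_\pm\subset\{\pm u_\theta>1/200\}$. These sets are disjoint, so the mixture belongs to the model.

On $\mathcal E$ we have $1/Z\ge e^{10}$. So $0\in A_0$, and a point with $\omega=1$, $G=1$ and $\pm u_\theta\ge1/100$ lies in $A_\pm$. There are such points on the $u_\theta$-axis, since $G(0)=1$.

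The part of $L(\lambda_*)$ in $U_0$ is a ball. In each region $\pm u_\theta>1/200$, shrinking the other coordinates towards zero does not decrease $f$, and $f$ is unimodal along the axis. So $L(\lambda_*)$ has exactly three components.

*Step 4: the sample does not reveal $\theta$.* Let $p^\circ$ be the density proportional to $\omega\bar G$. We claim that, for either $\theta$, the law of the sample averaged over the Poisson process is within $o(1)$ of $(p^\circ)^{\otimes n}$ in total variation.

Generate the sample by rejection: propose uniform points and accept each with probability $f$. Since $Z\ge Z_0\gtrsim1$, the first $n'=\lceil e^{2c_0k}\rceil$ proposals yield $n$ acceptances with probability $1-o(1)$. The same is true if $f$ is replaced by $\omega\bar G$. For small $c_0$, all pairs among these proposals are good with probability $1-o(1)$. Condition on such proposals, and call their last coordinates $z_1,\dots,z_{n'}$.

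Let each vector $a$ of the process *kill* proposal $j$ with probability $1-e^{-V_a(z_j)}$, independently. Let $B_j$ indicate that $j$ is not killed. Given the process, the $B_j$ are independent with means $G(z_j)$.

By the marking theorem, the numbers of vectors that kill exactly $j$ are independent Poisson variables. By (7), their means fall short of $R(z_j)$ by at most $n'^2e^{-k/4}$ in total. The same quantity bounds the expected number of vectors that kill two or more proposals. So $(B_j)$ is within $2n'^2e^{-k/4}=o(1)$, in total variation, of independent Bernoulli variables with means $\bar G(z_j)$.

At typical points, $\psi=0$ and $\bar G\le e^{-11}$, so
$$f=\omega\big((1-\chi_0)G+\chi_0\bar G\big).$$
We can therefore decide on acceptance by using $B_j$ with probability $\omega(1-\chi_0)$, using a fresh Bernoulli variable of mean $\bar G(z_j)$ with probability $\omega\chi_0$, and rejecting otherwise. Up to $o(1)$ in total variation, the decisions are independent with acceptance probabilities $\omega\bar G$. This proves the claim.

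*Step 5: the loss.* Call a point *clear* if $\omega=1$ and $|u_1|,|u_2|\ge1/100$. Let $L_\theta$ be the fraction of all pairs for which both points are clear and $\Pi$ violates the rule "same block exactly when the signs of $u_\theta$ agree". This quantity depends only on the sample and on $\Pi$.

At a clear point, $p=G/Z\le G/Z_0$. By (6), the expected fraction of sample points that are clear and have $G<1$ is $o(1)$. On $\mathcal E$, every other clear point lies in the core given by the sign of $u_\theta$. By Step 4, the worst-case expected loss is therefore at least $\mathbb E^\circ L_\theta-o(1)$ for each $\theta$, where $\mathbb E^\circ$ refers to a sample from $p^\circ$.

By Step 2, $p^\circ$ is within $o(1)$ of $\omega/\int\omega$ in total variation. So a point is clear with probability at least $0.95-o(1)$. By symmetry, the signs of $u_1$ and $u_2$ at clear points are independent and fair. The two rules thus disagree on a clear pair with probability $1/2$, and $\Pi$ then violates one of them. Hence
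$$\mathbb E^\circ(L_1+L_2)\ge\tfrac12(0.95)^2-o(1)>0.45-o(1).$$
For large $D$, the worst-case expected loss exceeds $1/5$. ∎

**Remark 5.4.1.** At each evaluation time, average the observations within distance $\gamma=\varepsilon^{c'+3}$. There are at least $m\gamma/2$ of them, and the bias in each coordinate is at most $\varepsilon^{c'+2}$. For large $c$, Hoeffding's inequality shows that the averaged noise exceeds $\varepsilon^{c'+2}$ with probability at most $1/(n^2D)$. A union bound over the $nD$ coordinates gives $|\hat x_j-x_j|\le2\sqrt D\varepsilon^{c'+2}\le\varepsilon^{c'}$ for all $j$. ∎

**Remark 6.0.1.** A ball of radius $\sqrt D/12$ has volume at most $(\sqrt{2\pi e}/12)^D\le e^{-D}$. Since $p\le e^b$, the expected number of pairs within that distance is at most $n^2e^{b-D}\le e^{-D/12}$. ∎

# References

Atalik, A., Köse, A., Gastpar, M. (2021) Differential entropy of the conditional expectation under additive Gaussian noise. arXiv:2106.04677.

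Ben-David, S., Lu, T., Pál, D., Sotáková, M. (2009) Learning low density separators. *Proceedings of AISTATS*.

Black, H., Blais, E., Harms, N. (2023) Testing and learning convex sets in the ternary hypercube. arXiv:2305.03194.

Boedihardjo, M. T. & Xie, Y. (2026) Mixture and separation of log-concave measures. arXiv:2607.17368.

Carbery, A. & Wright, J. (2001) Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*. 8, 233–248.

Chaudhuri, K., Dasgupta, S., Kpotufe, S., von Luxburg, U. (2014) Consistent procedures for cluster tree estimation and pruning. *IEEE Transactions on Information Theory*. 60, 7900–7912.

Eldan, R. (2009) A polynomial number of random points does not determine the volume of a convex body. arXiv:0903.2634.

Ester, M., Kriegel, H.-P., Sander, J., Xu, X. (1996) A density-based algorithm for discovering clusters in large spatial databases with noise. *Proceedings of KDD*, 226–231.

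Frieze, A. & Kannan, R. (1999) Quick approximation to matrices and applications. *Combinatorica*. 19, 175–220.

Goyal, N. & Rademacher, L. (2009) Learning convex bodies is hard. arXiv:0904.1227.

Harms, N. & Yoshida, Y. (2022) Downsampling for testing and learning in product distributions. *Proceedings of ICALP*.

Hartigan, J. A. (1981) Consistency of single linkage for high-density clusters. *Journal of the American Statistical Association*. 76, 388–394.

Klivans, A., O'Donnell, R., Servedio, R. (2008) Learning geometric concepts via Gaussian surface area. *Proceedings of FOCS*.

Lovász, L. & Simonovits, M. (1990) The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. *Proceedings of FOCS*.

Lovász, L. & Vempala, S. (2007) The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*. 30, 307–358.

Morris, C. N. (1982) Natural exponential families with quadratic variance functions. *The Annals of Statistics*. 10, 65–80.

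Nazarov, F. (2003) On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 169–187.

NIST. *Digital Library of Mathematical Functions*, Chapter 5.

Polonik, W. (1995) Measuring mass concentrations and estimating density contour clusters: an excess mass approach. *The Annals of Statistics*. 23, 855–881.

Sriperumbudur, B. & Steinwart, I. (2012) Consistency and rates for clustering with DBSCAN. *Proceedings of AISTATS*, 1090–1098.

Waltz, N. (2024) Time series clustering using DBSCAN. arXiv:2403.14798.

Wang, D., Lu, X., Rinaldo, A. (2019) DBSCAN: optimal rates for density-based cluster estimation. *Journal of Machine Learning Research*. 20. arXiv:1706.03113.
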